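# Interior-Point-Methods: A Short Average-Case Analysis of Phase I and of Termination by Rounding

Claude

*Autonomous unpublished manuscript*

Huhn and Borgwardt bounded the average number of iterations of a two-phase barrier method for linear programs with $n\ge3$ variables and $m$ constraints $a_i^Tx\le1$, where the $a_i$ and the objective are independent and uniform on the unit sphere. We give a short, elementary proof with sharper bounds. For $m\ge 5n-1$, phase I takes $O(m\ln n)$ iterations on average. For $m>n$ and $0\le q<1$, conditioned on the existence of an optimum of norm at most $1/q$, phase II takes $O\big(\sqrt m\,(\ln m+\ln\frac1{1-q})\big)$ iterations on average. This implies their phase-II bound throughout the range of $q$ for which they derive it. Their printed statement admits every $q\in(0,1)$, but we show for $n=3$, $m=5$ that the term $\ln\frac1{1-q}$ cannot be omitted. The main step compares a cone with a pyramid and uses the centroid of a spherical cap.

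*Key Words:* Linear Programming, Barrier Methods, Average-Case Complexity, Rotation-Symmetry-Model

## 1. PREFACE

The classical iteration bounds for interior-point-methods, beginning with Karmarkar [8], contain the encoding length of the data. On random problems one can hope for bounds in the dimensions alone. Such bounds were obtained by Ye [12] and Anstreicher et al. [1]. Huhn and Borgwardt [7] obtained them in the rotation-symmetry-model, which Borgwardt [3, 4] had used for the simplex-method.

The main results of [7] concern data uniform on the sphere and $n\ge3$. For $m\ge5n-1$, phase I needs $O(m\sqrt n)$ iterations on average [7, Theorem 2.5]. For $m>n$, given that the optimal vertex has norm at most $1/q$, phase II needs

$$O\big(\sqrt m\,(n|\ln q|+\ln n+\ln m)\big)\tag{1}$$

iterations on average [7, Theorem 3.3]. Most of the work goes into the distribution of the difference $U$ between the two best vertex values. After two changes of coordinates, $U$ is split into four factors, and each factor requires its own estimate of a quotient of multiple integrals.

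We keep the algorithms of [7] and replace this analysis. The difference $U$ is at least the product of two quantities: the smallest nonzero slack at the optimum, and the distance of the objective vector from the boundary of the optimal cone. The slack is easy to handle. For the distance, all nonbasic constraints can be absorbed into one independent threshold, which leaves a question about $n$ random vectors. That question is settled by comparing two volumes and two spherical caps. No Jacobians or moments of random determinants occur. The deterministic bounds of [7] are reproved, so the only optimization results we import are LP duality and textbook properties of Newton's method.

Several ingredients have a history. The reduction to $U$, and the union bound over vertices in phase I, are from [7]. Spielman and Teng [10] analyse termination under Gaussian perturbations by means of slacks, multipliers and distances to spans. A product bound of the same kind as Lemma 3.2 is used by Bach and Huiberts [2]. Comparing the measure of a cone with that of a facet is a central idea of Borgwardt's work [3, 4]. The sign-change argument in Lemma 2.3 goes back to Wendel [11], and Cheung and Cucker [5] use it to condition a Gaussian program on having an optimum. Here the right-hand side is fixed and the norm of the optimum is restricted, so sign changes do not remove the conditioning. Our contribution is the way this conditioning is handled in Lemmas 3.3–3.5.

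Section 2 treats phase I. Section 3.1 bounds the length of phase II in terms of $U$, Section 3.2 estimates $U$, and Section 3.3 takes expectations. Section 3.4 contains a lower bound and is not needed for the upper bounds.

In the model of [7], with $n\ge3$, we prove the bound $O(m\ln n)$ for phase I when $m\ge5n-1$. For phase II we prove the conditional bound $O\big(\sqrt m(\ln m+\ln\frac1{1-q})\big)$ for all $m>n$ and $0\le q<1$, where $q=0$ means that only the existence of an optimum is assumed. The distribution estimate behind (1) is derived for $q<\sqrt{1-2m^{-2/(n-1)}}$, see [7, (89)]. In that range our bound is $O(\sqrt m\ln m)$ and implies (1). The restriction on $q$ is not repeated in the statement of [7, Theorem 3.3], but some restriction is necessary: by Theorem 3.2, the conditional expectation violates (1) as $q\to1$.

## 2. PHASE I: STARTING THE METHOD

### 2.1. Mathematical Preparations

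#### 2.1.1. The Problem and the Model

Throughout, $m>n\ge3$, and $a_1,\dots,a_m,v$ are independent and uniform on the unit sphere of $\mathbb R^n$. The problem is

$$\text{maximize } v^Tx\quad\text{on}\quad X=\{x\mid Ax\le e\},\tag{P}$$

where $A$ has rows $a_i^T$ and $e$ is the all-ones vector. Put $a_{m+1}=-v$ and $\underline X=\{x\in X\mid a_{m+1}^Tx\le1\}$. The slacks are $s_i(x)=1-a_i^Tx$, and $S$ is the diagonal matrix of the slacks. All $O$-constants are absolute.

We ignore null sets. Thus any $n$ of the vectors $a_1,\dots,a_{m+1}$ are linearly independent, and no $n+1$ of the hyperplanes $a_i^Tx=1$ have a common point. For a set $\Delta$ of $n$ indices, let $x_\Delta$ solve $a_i^Tx=1$ $(i\in\Delta)$, and let $C_\Delta=\operatorname{cone}(a_i\mid i\in\Delta)$. Note that $\|x_\Delta\|\ge1$. If (P) has an optimum $x^*$, it is unique. It equals $x_\Delta$ for the unique $\Delta\subset\{1,\dots,m\}$ with $x_\Delta\in X$ and $v\in C_\Delta$, called the optimal basis.

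For a fixed unit vector $u$, the product $a_i^Tu$ has the density

$$g(s)=\frac{\Gamma(n/2)}{\sqrt\pi\,\Gamma((n-1)/2)}\,(1-s^2)^{(n-3)/2}\le\frac{\sqrt n}{2},\qquad |s|<1.\tag{2}$$

We write $\ln^+Z=\max(0,\ln Z)$. If $b\ge1$ and $P(Z>t)\le b/t$ for all $t>0$, then

$$E[\ln^+Z]=\int_1^\infty P(Z>t)\,\frac{dt}t\le1+\ln b.\tag{3}$$

#### 2.1.2. Newton Steps

Consider a system $Ax\le e$ with $A$ of rank $n$, and the barrier function $\phi_c(x)=-c^Tx-\sum_i\ln s_i(x)$. At an interior point $x$, let $p$ be the Newton direction of $\phi_c$ and put $\delta(x,c)=\|S^{-1}Ap\|$. The following facts are standard; see [6] and [9, Section 4.1].

**LEMMA 2.1.** *Write $\delta=\delta(x,c)$.*

1. *The point $x+p/(1+\delta)$ is interior, and the step to it lowers $\phi_c$ by at least $\delta-\ln(1+\delta)$.*
2. *If $\delta<1$, then $x+p$ is interior and $\delta(x+p,c)\le\delta^2$.*
3. *$\delta=\min\{\|Sy-e\|\mid A^Ty=c\}$.*

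#### 2.1.3. Walks Along the Boundary

Both phases use the following *walk from $x$ with direction $w$* in a polyhedron. Start with $\xi_0=x$ and $I_0=\emptyset$. Let $P_l$ be the orthogonal projection onto $\{z\mid a_i^Tz=0,\ i\in I_l\}$, and put $w_l=P_lw$.

If $w_l=0$, the walk *halts*. If the ray from $\xi_l$ in direction $w_l\ne0$ is feasible, the walk *escapes*. Otherwise it moves to the last feasible point $\xi_{l+1}=\xi_l+\alpha_lw_l$ of that ray, and $I_{l+1}$ arises from $I_l$ by adding one further constraint active there. There are at most $n$ moves.

### 2.2. The Algorithm and Its Iteration Bound

**ALGORITHM 1** (Phase I of [7]). Work in $\underline X$ with $c=0$, starting at $x=0$.

1. If the walk from $x$ with direction $x$ escapes, stop: (P) is unbounded.
2. If $\delta(x,0)<0.95$, stop: $x$ is an approximate center.
3. Replace $x$ by $x+p/(1+\delta(x,0))$ and return to 1.

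An escape yields $z\neq0$ with $Az\le0$ and $v^Tz\ge0$, which is impossible if (P) has a unique optimum. The threshold $0.95$ is that of [7, Remark 2.10]. With the threshold $1$, the algorithm stops no later.

Let $K_{\rm I}$ be the number of Newton steps, and let $T$ be the largest norm of a vertex of $\underline X$.

**LEMMA 2.2.** $K_{\rm I}\le1+4(m+1)\ln(1+T)$.

*Proof.* Suppose the walk from $x$ with direction $x$ halts. The subspaces are nested, so

$$P_l\xi_l=(1+\alpha_0+\dots+\alpha_{l-1})\,w_l .$$

Hence $\xi_l^Tw_l\ge0$, and the norm does not decrease along the walk. At the last point we have $P_l\xi_l=0$, so $\xi_l$ is the shortest point of the face defined by $I_l$. This face contains a vertex, and therefore $\|x\|\le\|\xi_l\|\le T$.

Consequently $\phi_0(x)\ge-(m+1)\ln(1+T)$ at every iterate from which a Newton step is taken. On the other hand $\phi_0(0)=0$, and each step lowers $\phi_0$ by at least $0.95-\ln1.95>\frac14$. ∎

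### 2.3. Probabilistic Analysis

Fix $\Delta=\{1,\dots,n\}$ and write $C=C_\Delta$. For $i\in\Delta$, let $d_i$ be the distance of $a_i$ from the span of the other $n-1$ vectors.

**LEMMA 2.3.** *For $t>0$, both $P(\|x_\Delta\|>t)$ and $P(\|x_\Delta\|>t\mid v\in C)$ are at most $n^{5/2}/t$.*

*Proof.* The inverse of the matrix with rows $a_1^T,\dots,a_n^T$ has columns of lengths $1/d_i$. Hence $\|x_\Delta\|\le D:=\sum_i1/d_i$. Given $a_1,\dots,a_{n-1}$, we have $d_n=|a_n^Tz|$ for a fixed unit vector $z$. So (2) gives

$$P(D>t)\le n\,P(d_n<n/t)\le n^{5/2}/t.$$

Changing the signs of some of $a_1,\dots,a_n$ preserves $D$ and the law of the data. Exactly one of the $2^n$ choices of signs gives $v\in C$. Thus $D$ is independent of the event $v\in C$. ∎

**THEOREM 2.1.** *For $n\ge3$ and $m\ge5n-1$,*

$$E[K_{\rm I}]\le1+4(m+1)\big(1+\ln(4n^{5/2})\big)=O(m\ln n).$$

*Proof.* The polyhedron $\underline X$ has $N=m+1\ge5n$ independent uniform constraint vectors. Since $5^{1/4}<\frac32$,

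$$\binom Nn\le4^n\Big(\frac54\Big)^N=5^n\Big(\frac54\Big)^{N-n}\le\Big(\frac{15}8\Big)^{N-n}.$$

Let $t\ge15\sqrt n$, and fix $a_1,\dots,a_n$ with $\|x_\Delta\|>t$. By (2), each further constraint holds at $x_\Delta$ with probability at most $\frac12+\frac{\sqrt n}{2t}\le\frac8{15}$. A union bound and Lemma 2.3 give

$$P(T>t)\le\binom Nn\Big(\frac8{15}\Big)^{N-n}\,\frac{n^{5/2}}t\le\frac{n^{5/2}}t .$$

As $2n^{5/2}\ge15\sqrt n$, we have $P(T>t)\le2n^{5/2}/t$ for all $t>0$. Now combine $\ln(1+T)\le\ln2+\ln^+T$ with (3) and Lemma 2.2. ∎

## 3. PHASE II: STOPPING THE METHOD BY ROUNDING

### 3.1. The Barrier Method and Its Iteration Bound

Assume that (P) has an optimum $x^*$, so that phase I ends with an approximate center. At most five full Newton steps then give a point $x_0$ with $\delta(x_0,0)\le0.36$ in $\underline X$. Let $(\bar y,\bar y_{m+1})$ be the corresponding minimizer in Lemma 2.1(3), so that $A^T\bar y=\bar y_{m+1}v$. As in [7], put

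$$\nu=\frac1m\sum_{i=1}^ms_i(x_0)\bar y_i,\qquad\mu_0=\frac{\nu}{\bar y_{m+1}},\qquad\eta=\frac1{6\sqrt m}.$$

**ALGORITHM 2** (Barrier Method of [7]). Work in $X$. For $k=0,1,\dots$:

1. (Rounding.) Perform the walk from $x_k$ with direction $v$. If its final vertex $x_\Delta$ is optimal, that is, if $v\in C_\Delta$, stop.
2. Put $x_{k+1}=x_k+p$, where $p$ is the Newton direction of $\phi_{v/\mu_k}$ at $x_k$, and put $\mu_{k+1}=(1-\eta)\mu_k$.

In the rounding walk, $v^Tw_l=\|w_l\|^2>0$ for $l<n$. So the walk cannot escape, and it ends at a vertex whose objective value is at least $v^Tx_k$.

Let $K_{\rm II}$ be the index at which the algorithm stops. Let $U$ be the minimum of $v^T(x^*-x)$ over the vertices $x\ne x^*$ of $X$, with $U=\infty$ if there are none.

**LEMMA 3.1.**

1. *$\frac12(1+v^Tx_0)\le\mu_0\le4\|x^*\|$.*
2. *For each $k$ there is $y$ with $A^Ty=v$ and $\frac12\mu_k\le s_i(x_k)y_i\le\frac32\mu_k$ for all $i$. Hence $v^T(x^*-x_k)\le e^Ty-v^Tx_k<2m\mu_k$.*
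3. *$K_{\rm II}\le1+6\sqrt m\,\ln^+\big(8m\|x^*\|/U\big)$.*

*Proof.* *Part 1:* We have $|\nu-1|\le0.36/\sqrt m\le0.18$ and $|(1+v^Tx_0)\bar y_{m+1}-1|\le0.36$. So $\mu_0/(1+v^Tx_0)\in[\frac12,2]$. Also $1+v^Tx_0\le1+v^Tx^*\le2\|x^*\|$.

*Part 2:* By Lemma 2.1(3) and weak duality, it suffices to show $\delta(x_k,v/\mu_k)\le\frac12$. For $k=0$, note that $A^T(\bar y/\nu)=v/\mu_0$. Since $\nu$ is the mean of the entries of $S\bar y$,

$$\|S\bar y/\nu-e\|\le\|S\bar y-e\|/\nu\le0.36/0.82<\tfrac12 .$$

If the claim holds for $k$, Lemma 2.1 gives $y'$ with $A^Ty'=v/\mu_k$ and $\|S(x_{k+1})y'-e\|\le\frac14$. The vector $y'/(1-\eta)$ then shows

$$\delta(x_{k+1},v/\mu_{k+1})\le\frac{1/4+\eta\sqrt m}{1-\eta}\le\frac12.$$

*Part 3:* By part 2, rounding succeeds as soon as $2m\mu_k\le U$. By part 1, $\mu_k\le4\|x^*\|\exp(-\eta k)$. ∎

### 3.2. The Difference Between the Two Best Vertices

#### 3.2.1. Two Factors

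For the optimal basis $\Delta$, put

$$\rho=\operatorname{dist}(v,\partial C_\Delta),\qquad\sigma=\min_{j\le m,\ j\notin\Delta}s_j(x_\Delta).$$

**LEMMA 3.2.** $U\ge\rho\sigma$.

*Proof.* At a vertex $x\ne x^*$ some constraint $j\notin\Delta$ is active, so $\|x-x^*\|\ge a_j^T(x-x^*)\ge\sigma$. The vector $v+\rho\,(x-x^*)/\|x-x^*\|$ lies in $C_\Delta$, so its product with $x-x^*$ is at most $0$. This says $v^T(x^*-x)\ge\rho\|x-x^*\|$. ∎

#### 3.2.2. The Cone of $n$ Random Vectors

In this subsection we consider only $a_1,\dots,a_n$ and $v$, without conditioning. As in Section 2.3, let $\Delta=\{1,\dots,n\}$ and $C=C_\Delta$. Put $\rho=\operatorname{dist}(v,\partial C)$ and

$$h=1/\|x_\Delta\|,\qquad F(t)=P(v\in C,\ h\ge t).$$

The function $F$ is nonincreasing and positive on $[0,1)$. We first show that, given $h\ge t$, the height $d_n$ of $a_n$ over the opposite facet is not small on average.

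**LEMMA 3.3.** *Fix $a_1,\dots,a_{n-1}$ and $0<t<1$. With respect to $a_n$ alone,*

$$P(h\ge t)\le\frac{\pi n}{\sqrt{1-t^2}}\;E\big[d_n1_{\{h\ge t\}}\big].$$

*Proof.* The equations $a_1^Tx=\dots=a_{n-1}^Tx=1$ define a line. If this line misses the open ball of radius $1/t$ about the origin, both sides vanish. Otherwise it meets the closed ball in a chord with ends $u_-/t$ and $u_+/t$, where $u_\pm$ are unit vectors. Write $u_+-u_-=\lambda z$ with $\lambda>0$ and $\|z\|=1$. Then $d_n=|a_n^Tz|$.

We have $h\ge t$ exactly when the hyperplane $a_n^Tx=1$ crosses the chord. Up to a null set, this means that $a_n$ lies in exactly one of the two spherical caps $B_\pm=\{a\mid a^Tu_\pm>t\}$. The sign of $a_n^Tz$ tells which one, so

$$d_n1_{\{h\ge t\}}=a_n^Tz\,\big(1_{B_+}(a_n)-1_{B_-}(a_n)\big).$$

By symmetry, $E[a_n1_{B_\pm}(a_n)]=u_\pm\int_t^1s\,g(s)\,ds$. Therefore

$$E\big[d_n1_{\{h\ge t\}}\big]=\lambda\int_t^1s\,g(s)\,ds=\frac{\lambda\,g(t)\,(1-t^2)}{n-1}.\tag{4}$$

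The angle $\theta$ between $u_-$ and $u_+$ is at most $\pi\lambda/2$. Move the center of the cap from $u_-$ to $u_+$ along a shortest arc, in $k$ equal steps. If $a_n$ lies in exactly one of $B_\pm$, it enters or leaves the cap at some step. Its angle to the current center is then within $\theta/k$ of $\arccos t$. The angle between $a_n$ and a fixed center has a continuous density, whose value at $\arccos t$ is $g(t)\sqrt{1-t^2}$. Summing over the steps and letting $k\to\infty$ gives

$$P(h\ge t)\le2\theta\,g(t)\sqrt{1-t^2}\le\pi\lambda\,g(t)\sqrt{1-t^2}.$$

Comparison with (4) finishes the proof. ∎

**LEMMA 3.4.** *For $0\le t<1$ and $\varepsilon>0$,*

$$P(v\in C,\ h\ge t,\ \rho<\varepsilon)\le\frac{\pi n^3\varepsilon}{\sqrt{1-t^2}}\,F(t).$$

*Proof.* The case $t=0$ follows by letting $t\downarrow0$, so let $t>0$. Let $\Omega$ be the unit ball. Let $W_i$ be the $(n-1)$-dimensional volume of $\Omega\cap\operatorname{cone}(a_j\mid j\in\Delta\setminus\{i\})$, divided by the volume of $\Omega$. Fix $a_1,\dots,a_n$, and regard $v$ as the direction of a uniform point $x\in\Omega$.

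The set $C\cap\Omega$ contains the pyramid with apex $a_n$ whose base is the part of the opposite facet inside $\Omega$. So

$$P_v(v\in C)\ge d_nW_n/n.\tag{5}$$

If $v\in C$ and $\rho<\varepsilon$, then $x$ is within $\varepsilon$ of $\partial C$. A nearest point of $\partial C$ is the orthogonal projection of $x$ onto the span of a facet, so it lies both in that facet and in $\Omega$. Hence $x$ belongs to one of $n$ prisms of height $\varepsilon$, and

$$P_v(v\in C,\ \rho<\varepsilon)\le\varepsilon\,(W_1+\dots+W_n).\tag{6}$$

Now $h$ is symmetric in $a_1,\dots,a_n$, and $W_n$ does not depend on $a_n$. Applying (6), Lemma 3.3 and (5) in turn, we bound the probability in the statement by

$$n\varepsilon\,E\big[W_n1_{\{h\ge t\}}\big]\le\frac{\pi n^2\varepsilon}{\sqrt{1-t^2}}\,E\big[d_nW_n1_{\{h\ge t\}}\big]\le\frac{\pi n^3\varepsilon}{\sqrt{1-t^2}}\,F(t).\qquad∎$$

#### 3.2.3. Conditioning on Optimality

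For $0\le q<1$, let $\mathcal E_q$ be the event that (P) has an optimum and $q\|x^*\|\le1$.

**LEMMA 3.5.** *For $t,\varepsilon>0$,*

1. $P(\|x^*\|>t\mid\mathcal E_q)\le n^{5/2}/t$,
2. $P(\sigma<\varepsilon\mid\mathcal E_q)\le m\sqrt n\,\varepsilon$,
3. $P(\rho<\varepsilon\mid\mathcal E_q)\le\pi mn^{7/2}\varepsilon/\sqrt{1-q^2}$.

*Proof.* By symmetry we may condition further on the optimal basis being $\Delta=\{1,\dots,n\}$. For $n<j\le m$, put $\zeta_j=a_j^Tx_\Delta/\|x_\Delta\|$, so that $s_j(x_\Delta)=1-\zeta_j/h$. Before conditioning, whatever $a_1,\dots,a_n,v$ are, the $\zeta_j$ are independent with density $g$. Hence the threshold

$$Q=\max(q,\zeta_{n+1},\dots,\zeta_m)$$

is independent of $(a_1,\dots,a_n,v)$. The event on which we condition is

$$\mathcal E=\{v\in C,\ h\ge Q\},\qquad\text{with}\quad P(\mathcal E)=E[F(Q)].$$

*Part 1:* Given $Q$ and $v\in C$, the requirement $h\ge Q$ truncates $\|x_\Delta\|$ from above. This cannot raise the probability of $\|x_\Delta\|>t$, so Lemma 2.3 applies.

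*Part 2:* Given $a_1,\dots,a_n,v$ and $\mathcal E$, each $\zeta_j$ is conditioned only on $\zeta_j\le h$, an event of probability at least $\frac12$. By (2), its conditional density is at most $\sqrt n$. The inequality $s_j(x_\Delta)<\varepsilon$ confines $\zeta_j$ to an interval of length at most $\varepsilon$. Sum over $j$.

*Part 3:* Apply Lemma 3.4 with $t=Q$. Since $F$ is nonincreasing and $(1-t^2)^{-1/2}$ is increasing on $[0,1)$, Chebyshev's inequality for oppositely monotone functions gives

$$P(\mathcal E,\ \rho<\varepsilon)\le\pi n^3\varepsilon\,E\Big[\frac{F(Q)}{\sqrt{1-Q^2}}\Big]\le\pi n^3\varepsilon\,P(\mathcal E)\,E\Big[\frac1{\sqrt{1-Q^2}}\Big].$$

Finally, bounding a maximum by a sum and using (2),

$$E\Big[\frac1{\sqrt{1-Q^2}}\Big]\le\frac1{\sqrt{1-q^2}}+(m-n)\int_0^1\frac{g(s)\,ds}{\sqrt{1-s^2}}\le\frac{m\sqrt n}{\sqrt{1-q^2}}.\qquad∎$$

### 3.3. The Average Number of Iterations

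**THEOREM 3.1.** *For $m>n\ge3$ and $0\le q<1$,*

$$E[K_{\rm II}\mid\mathcal E_q]\le1+6\sqrt m\,\Big(3+\ln\frac{8\pi\,m^3n^{13/2}}{\sqrt{1-q^2}}\Big)=O\Big(\sqrt m\,\Big(\ln m+\ln\frac1{1-q}\Big)\Big).$$

*Proof.* By Lemmas 3.1 and 3.2,

$$K_{\rm II}\le1+6\sqrt m\,\Big(\ln(8m)+\ln^+\|x^*\|+\ln^+\frac1\sigma+\ln^+\frac1\rho\Big).$$

Apply (3) to each of the three tail bounds in Lemma 3.5. ∎

*Remark 3.1.* In the range $q<\sqrt{1-2m^{-2/(n-1)}}$ of [7] we have $1-q\ge(1-q^2)/2>1/m$. So Theorem 3.1 gives $O(\sqrt m\ln m)$, and hence (1). If the average is read as $E[K_{\rm II}1_{\mathcal E_q}]$, then (1) holds for every $q\in(0,1)$, because this quantity is at most $E[K_{\rm II}\mid\mathcal E_0]$.

### 3.4. The Dependence on $q$

For fixed $m$ and $n$, the expression (1) stays bounded as $q\to1$. The conditional expectation need not.

**THEOREM 3.2.** *Let $n=3$ and $m=5$. There is $c>0$ such that $E[K_{\rm II}\mid\mathcal E_q]\ge c\ln\frac1{1-q}$ for all $q$ sufficiently close to $1$.*

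*Proof.* Let $r=\sqrt{1-q^2}$ be small. Condition on $\mathcal E_q$, on the optimal basis, say $\{1,2,3\}$, and on $a_1,a_2,a_3,v$. Writing $v=\sum_{i\le3}y_i^*a_i$ with $y^*\ge0$, we get $v^Tx^*=\sum_iy_i^*\ge1$. So $a_1,a_2,a_3,v$ all lie in the cap $\{a\mid a^Tx^*\ge1\}$, whose diameter is at most $2r$. The vectors $a_4,a_5$ are independent and uniform outside this cap.

A successful rounding walk meets only the constraints $1,2,3$. Its first move has direction $v$. Its other two moves are parallel to two of six fixed lines, spanned by the projections of $v$ onto the orthogonal complements of one or two of $a_1,a_2,a_3$.

Choose orthonormal coordinates with $v=(0,0,1)^T$ such that the first axis makes an angle of at least $\pi/12$ with the projection of each of the six lines onto $v^\perp$. A unit vector $z=(z^1,z^2,z^3)^T$ on one of the lines is orthogonal to some $a_i$ with $i\le3$, so $|z^3|\le2r$. Moreover $|z^1|\le4|z^2|$, and hence $|z^2|\ge\frac15$.

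With probability bounded below independently of $q$, the vectors $a_4$ and $a_5$ lie within $\frac1{100}$ of $(-1,5,0)^T/\sqrt{26}$ and $(-1,-5,0)^T/\sqrt{26}$, respectively. Assume this. Then $a_4^Tz$ and $a_5^Tz$ have opposite signs and absolute values at least $\frac1{50}$. So a feasible segment parallel to $z$ with an endpoint $x$ has length at most $50(1+\|x\|)$.

Let $k=K_{\rm II}$, and trace the successful walk backwards from $x^*$. Its last two moves have length $O(1)$. Its first move has length at most $v^T(x^*-x_k)\le2m\mu_0=O(1)$. Thus $\|x_k\|=O(1)$, and the vector $y>0$ of Lemma 3.1(2) satisfies $e^Ty=O(1)$.

The first coordinates of $a_1,a_2,a_3$ are at most $2r$, and those of $a_4,a_5$ are below $-\frac16$. The first coordinate of $A^Ty=v$ therefore gives $y_4\le12r\,e^Ty$. Hence

$$\mu_k\le2\,s_4(x_k)\,y_4=O(r).$$

On the other hand, Lemma 3.1 gives

$$2\le1+v^Tx^*\le1+v^Tx_0+2m\mu_0\le(2+2m)\mu_0,$$

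so $\mu_0\ge\frac16$. It follows that $(1-\eta)^k=O(r)$. Thus $k$ is at least a constant multiple of $\ln(1/r)$ with probability bounded away from zero. ∎

## 4. CONCLUDING REMARKS

For $n\ge3$ and $m\ge5n-1$, Theorem 2.1 and the case $q=0$ of Theorem 3.1 bound the average number of iterations of both phases together by $O(m\ln n+\sqrt m\ln m)=O(m\ln n)$. No assumption on the norm of the optimum remains.

In phase I the gain lies mainly in the proof. The order $m\ln n$ can also be extracted from [7, (63)] by using $t\ln(1+1/t)\le1$. In phase II the term $n|\ln q|$ disappears. In [7] it enters through the factor $q^{-n}$ lost in comparing spherical and flat simplices, and Lemma 3.4 makes no such comparison. The resulting order $\sqrt m\ln m$ agrees with the high-probability bound of Ye [12] in a different model.

We have treated only the uniform distribution on the sphere, as do the theorems of [7]. The analysis also retains the worst-case reduction rate $1/(6\sqrt m)$, so it says nothing about the average progress of a single step.
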